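\documentclass[letterpaper,10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,geometry,hyperref}
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{pro}[teo]{Problem}
\theoremstyle{definition}
\newtheorem{defi}[teo]{Definition}
\newtheorem{rem}[teo]{Remark}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\Hs}{\mathcal H}
\newcommand{\Gs}{\mathcal G}
\newcommand{\M}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\scal}[2]{\left\langle #1\mid #2\right\rangle}
\numberwithin{equation}{section}

\title[Sharp inertia and over-relaxation bounds for Condat--V\~u]{Sharp Inertia and Over-Relaxation Bounds for the Condat--V\~u Algorithm for Monotone Inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

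\begin{document}
\begin{abstract}
The relaxed and inertial Condat--V\~u algorithm is a primal-dual instance of the Nonlinear Forward-Backward method. Its known convergence condition leaves no room for inertia or over-relaxation as the step-sizes approach their classical limit. We study how far this condition can be improved, for general monotone inclusions and constant parameters. We construct planar linear problems on which the algorithm fails to converge unless an explicit scalar function $\Delta$ is positive on $]0,4]$. Conversely, for every relaxation parameter $\lambda\geq1$, positivity of $\Delta$ on $[0,4]$ implies weak convergence for all problems, linear or not, with no other restriction on the step-sizes or on the inertia $\alpha\in[0,1[$. This determines the convergence region for $\lambda\geq 1$ up to one hypersurface. For $\alpha\geq1/3$ and step-sizes in the classical range, we show that the threshold for $\lambda$ is that of Forward-Backward, whatever the dual step-size. For the other parameters with $\lambda<1$, only necessity is proved.

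\bigskip
\noindent\textbf{Keywords.} {\it Primal-dual splitting, monotone inclusion, inertial methods, relaxation, counterexamples, multipliers}

\bigskip
\noindent 2020 {\it Mathematics Subject Classification.} 47H05, 65K05, 65K15, 93D10
\end{abstract}
\maketitle

\section{Introduction}
This article concerns the amount of inertia and relaxation that primal-dual splitting can tolerate on the following inclusion.
\begin{pro}\label{pro:main}
Let $\Hs$ and $\Gs$ be real Hilbert spaces. Suppose that $A\colon\Hs\to2^\Hs$ and $B\colon\Gs\to2^\Gs$ are maximally monotone, that $L\colon\Hs\to\Gs$ is linear and bounded, and that $C\colon\Hs\to\Hs$ is $\beta$-cocoercive, where $\beta\in\,]0,+\infty]$ and $\beta=+\infty$ stands for $C=0$. Assuming that a solution exists,
\[
\text{find }(x,u)\in\Hs\times\Gs\text{ such that }0\in Ax+Cx+L^*u\text{ and }0\in B^{-1}u-Lx.
\]
\end{pro}
Given step-sizes $\tau,\sigma>0$, an inertial parameter $\alpha\in[0,1[$, a relaxation parameter $\lambda>0$, and points $(z_{-1},u_{-1})$ and $(z_0,u_0)$, the relaxed and inertial Condat--V\~u algorithm is
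\begin{equation}\label{eq:algo}
(\forall n\in\N)\quad\left\lfloor
\begin{array}{l}
(p_n,q_n)=(z_n,u_n)+\alpha(z_n-z_{n-1},u_n-u_{n-1})\\
x_n=J_{\tau A}(p_n-\tau(L^*q_n+Cp_n))\\
v_n=J_{\sigma B^{-1}}(q_n+\sigma L(2x_n-p_n))\\
(z_{n+1},u_{n+1})=\lambda(x_n,v_n)+(1-\lambda)(p_n,q_n).
\end{array}\right.
\end{equation}
Maul\'en, Rold\'an, and Vega \cite{MRV} obtain it as a particular case of their relaxed and inertial Nonlinear Forward-Backward algorithm (NFB). Write
\[
\eps=\frac{\tau}{2\beta},\qquad\kappa=\sigma\tau\|L\|^2,\qquad\phi(\alpha)=\frac{(1-\alpha)^2}{1-\alpha+2\alpha^2}.
\]
By \cite[Theorem~4.3 and Section~4.1]{MRV}, the iterates converge weakly if
\begin{equation}\label{eq:known}
\eps+\kappa<1\quad\text{and}\quad\lambda<\psi\,\phi(\alpha),\quad\text{where}\quad\psi=2-\frac{\eps}{1-\kappa}.
\end{equation}
Three instances of \eqref{eq:algo} are widely used.
\begin{itemize}
\item \underline{\textbf{Relaxed Condat--V\~u}}: for $\alpha=0$ we recover the method of \cite{Condat,Vu}, and \eqref{eq:known} is the condition of \cite[Theorem~3.1]{Condat}.
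\item \underline{\textbf{Inertial Condat--V\~u}}: for $\lambda=1$ we recover the primal-dual method of Lorenz and Pock \cite{LP}.
\item \underline{\textbf{Chambolle--Pock}}: for $C=0$ we obtain the method of \cite{CP} with inertia and relaxation \cite{MFP}.
\end{itemize}

As $\kappa\uparrow1-\eps$ with $\eps>0$, we have $\psi\to1$, and \eqref{eq:known} leaves only $(\alpha,\lambda)=(0,1)$ in the region $\lambda\geq1$. This limit matters in practice, because the dual step-size is often taken close to its bound. For instance, the imaging experiments in \cite{MRV}, which involve an additional Lipschitz operator, take it at $99\%$ of the value allowed by the initialization proposed there. It is therefore natural to ask whether large step-sizes really exclude inertia and over-relaxation, and whether the product form $\psi\phi(\alpha)$ is the right one.

The factor $\phi(\alpha)$ comes from the theory of inertial iterations of averaged operators \cite{AC,MFP}. Cortild and Peypouquet \cite[Section~3.2]{CoP} tested its tightness numerically on rotations of the plane. For convex problems without inertia, the bound $\kappa<1$ for Chambolle--Pock has been enlarged to the tight bound $\kappa<4/3$ \cite{HMXY,YL}, and other extrapolation parameters are treated in \cite{BUG,Upa}. These works compare consecutive iterates with each other, and not only with a solution. Larger relaxation parameters are also known when $C$ is the gradient of a quadratic function and the step-sizes are further restricted \cite{CKCH}. For a general cocoercive $C$, we know of no improvement of the bound $\psi\phi(\alpha)$ in the literature, and of no matching example when $\eps\kappa>0$.

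Our convergence proof compares all pairs of iterates, with different weights for $A$, $B$, and $C$. Such weights are multipliers in the sense of Zames and Falb \cite{ZF}. We use them through a homotopy argument modeled on that of Megretski and Rantzer \cite{MR}; see \cite{LRP} for these tools in optimization. The main difficulty is that the optimal ratios between the three multipliers are prescribed at every frequency, whereas nonlinear operators only allow multipliers with nonpositive Fourier coefficients at all nonzero lags. We show that the two requirements are compatible whenever $1\leq\lambda<2\phi(\alpha)$.

Our results are the following. They concern constant parameters and convergence on all instances of Problem~\ref{pro:main}, and $\Delta$ is the function defined in \eqref{eq:mxi}--\eqref{eq:Delta}.
\begin{itemize}
\item If $\Delta(t)\leq0$ for some $t\in\,]0,4]$, the algorithm fails on a linear problem with $\Hs=\Gs=\R^2$ (Theorem~\ref{teo:lower}).
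\item If $\lambda\geq1$ and $\lambda\neq(2-\eps)\phi(\alpha)$, the algorithm always converges if and only if $\Delta>0$ on $[0,4]$ (Theorem~\ref{teo:main}). The inequality $\eps+\kappa<1$ is not assumed.
\item If $\alpha\geq1/3$ and $\eps+\kappa\leq1$, the threshold for $\lambda$ is $(2-\eps)\phi(\alpha)$ (Theorem~\ref{teo:large}).
\item Let $0<\eps<1$ and $\kappa=1-\eps$, the limit in which \eqref{eq:known} collapses. The largest range of over-relaxation without inertia is $\lambda<2/(1+\sqrt\eps)$. If $\lambda=1$ and $\eps\leq4/9$, the threshold for $\alpha$ is that of Forward-Backward, which is at least $1/4$ (Corollaries~\ref{cor:relax} and~\ref{cor:inertia}).
\end{itemize}

Section~\ref{sec:pre} collects the notation and two lemmas on multipliers. Section~\ref{sec:main} contains the examples and the convergence theorems. Closed formulas for the three instances above are derived in Section~\ref{sec:cases}, and Section~\ref{sec:con} states what remains open.

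\section{Preliminaries and Notation}\label{sec:pre}
We follow \cite{BC} for monotone operators. In particular, $J_A=(\mathrm{Id}+A)^{-1}$, and $C$ is $\beta$-cocoercive if $\scal{x-y}{Cx-Cy}\geq\beta\|Cx-Cy\|^2$ for all $x$ and $y$. We identify $\R^2$ with $\CC$. On the complexification of a real Hilbert space, $\scal{\cdot}{\cdot}$ is antilinear in its first argument. The Fourier transform of a square summable sequence $(x_n)_{n\in\Z}$ is $\widehat x(\omega)=\sum_nx_ne^{-in\omega}$. Throughout the article,
\[
t=|1-e^{i\omega}|^2=2-2\cos\omega\in[0,4],
\]
and functions of $t$ are also regarded as even $2\pi$-periodic functions of $\omega$.

Let $a$ be a continuous, even, $2\pi$-periodic real function whose restriction to $[0,\pi]$ is of class $C^2$. Its Fourier coefficients $a_j=\frac1\pi\int_0^\pi a(\omega)\cos(j\omega)\,d\omega$ are $O(j^{-2})$. We denote by $\M$ the convex cone of those functions of this kind for which $a(0)\geq0$ and $a_j\leq0$ for every $j\neq0$. For $a\in\M$ we have
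\begin{equation}\label{eq:cone}
a(\omega)=a(0)+\sum_{j\geq1}|a_j|\,|1-e^{ij\omega}|^2\geq a(0).
\end{equation}
The functions $1$, $t$, and $t(4-t)=2-2\cos2\omega$ belong to $\M$. The next fact is standard in multiplier theory.

\begin{lem}\label{lem:iqc}
Let $a\in\M$, and let $(x_n)_{n\in\Z}$ and $(x_n^*)_{n\in\Z}$ be square summable sequences such that the pairs $(x_n,x_n^*)$, together with $(0,0)$, form a monotone set. Then
\begin{equation}\label{eq:iqc}
\frac1{2\pi}\int_{-\pi}^\pi a\re\scal{\widehat x}{\widehat{x^*}}d\omega=\sum_{n,j\in\Z}a_j\scal{x_n}{x^*_{n+j}}\geq0.
\end{equation}
\end{lem}
\begin{proof}
The equality is Parseval's identity. By \eqref{eq:cone}, both sides are equal to
\[
a(0)\sum_n\scal{x_n}{x_n^*}+\sum_{j\geq1}|a_j|\sum_n\scal{x_{n+j}-x_n}{x^*_{n+j}-x^*_n}.\qedhere
\]
\end{proof}

Item (2) below is a form of P\'olya's criterion \cite{Polya}. Item (3) extends it to some functions that decrease near $\pi$.

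\begin{lem}\label{lem:cone}
Let $a\geq0$ be continuous, even, $2\pi$-periodic, and of class $C^2$ on $[0,\pi]$. Then $a\in\M$ in each of the following cases:
\begin{enumerate}
\item $a^2\in\M$.
\item $a'$ is nonnegative and nonincreasing on $[0,\pi]$.
\item $a'(\omega)=\cos(\omega/2)(1-\gamma^2t^2)w(\omega)$ on $[0,\pi]$, where $\gamma^2\leq1/7$ and $w$ is nonnegative and nonincreasing.
\end{enumerate}
\end{lem}
\begin{proof}
In case (1), up to a constant factor, $a=\sqrt{1-\varphi}$, where $\varphi$ is a cosine series whose coefficients are nonnegative and have sum at most $1$. The claim follows because the Taylor coefficients of $\sqrt{1-x}$ of positive order are negative and summable.

In the other cases, fix $j\geq1$ and note that $-\pi ja_j=\int_0^\pi a'(\omega)\sin(j\omega)\,d\omega$. Suppose that $a'=gw$ with $w$ nonnegative and nonincreasing. By the second mean value theorem, it suffices to show that
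\[
(\forall x\in[0,\pi])\quad S(x):=j\int_0^xg(\omega)\sin(j\omega)\,d\omega\geq0.
\]
This holds for $g=1$, which proves (2). By the same theorem, $S(x)\geq0$ whenever $g$ is nonnegative and nonincreasing on $[0,x]$. This settles (3) for $\gamma=0$. By linearity in $\gamma^2$, it remains to consider
\[
g(\omega)=\cos\frac\omega2\,\Big(1-\frac{t^2}7\Big)=\frac17\Big(5\cos\frac\omega2+3\cos\frac{3\omega}2-\cos\frac{5\omega}2\Big)
\]
and $x\geq\omega_0$, where $\omega_0$ corresponds to $t=\sqrt7$. Direct integration gives
\[
S(\pi)=\frac{4j^2}7\Big(\frac5{4j^2-1}+\frac3{4j^2-9}-\frac1{4j^2-25}\Big).
\]
If $j=1$, then $S(x)\geq S(\pi)>0$. If $j\geq2$, then $S(\pi)\geq(8-36/11)/7>2/3$. On $[\omega_0,\pi]$ the variable $y=\cos(\omega/2)$ satisfies $y^2\leq1/2$. Hence $-g=(9y-32y^3+16y^5)/7$ is concave in $y$ there, and $0\leq-g\leq(9y-24y^3)/7<1/3$. The superlevel sets of $-g$ in $[x,\pi]$ are therefore intervals, and the integral of $j\sin(j\omega)$ over an interval has modulus at most $2$. Integrating over the levels, we obtain $|S(\pi)-S(x)|\leq2/3$, so that $S(x)>0$.
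\end{proof}

\section{Convergence region of the relaxed and inertial Condat--V\~u algorithm}\label{sec:main}
From now on $\eps\geq0$, $\kappa\geq0$, $\alpha\in[0,1[$, and $\lambda>0$.
\begin{defi}
The tuple $(\eps,\kappa,\alpha,\lambda)$ is \emph{admissible} if the sequence $(z_n,u_n)_{n\in\N}$ in \eqref{eq:algo} converges weakly to a solution for every instance of Problem~\ref{pro:main}, all step-sizes with $\tau/(2\beta)\leq\eps$ and $\sigma\tau\|L\|^2\leq\kappa$, and all initial points.
\end{defi}
Set $\eta=\alpha(1+\alpha)$ and define the following functions of $t\in[0,4]$:
\begin{gather}
d=(1-\alpha)^2+\alpha t,\qquad m=2-\lambda\Big(1+\frac\eta d\Big),\qquad\xi=\frac{td}{\lambda^2(1+\eta t)},\label{eq:mxi}\\
P=\sqrt{1-(1-m)\xi},\qquad Q=\sqrt{1+2m\xi},\label{eq:PQ}\\
\Delta=(1-\eps-\kappa)m+\frac{4\kappa mP^2}{(1+Q)^2}-\frac{2\eps(1-m)P}{1+P}.\label{eq:Delta}
\end{gather}
These quantities come from the transfer function of the inertial and relaxation steps,
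\begin{equation}\label{eq:mu}
\mu(w)=-\lambda\frac{(1+\alpha)w-\alpha}{(w-1)(w-\alpha)},\quad\text{which satisfies}\quad1-\frac\lambda{\mu(w)}=\frac{w^2}{(1+\alpha)w-\alpha}.
\end{equation}
Indeed, let $w=e^{i\omega}\neq1$. Then $|w-\alpha|^2=d$ and $|(1+\alpha)w-\alpha|^2=1+\eta t$. Taking moduli in the two identities of \eqref{eq:mu}, we find that $\mu=\mu(w)$ satisfies
\begin{equation}\label{eq:geom}
\xi=|\mu|^{-2},\qquad m=2-2\re\mu,\qquad P=|1-1/\mu|,\qquad Q=|1-2/\mu|.
\end{equation}
Through \eqref{eq:geom} and \eqref{eq:Delta}, we also regard $\xi$, $m$, $P$, $Q$, and $\Delta$ as continuous functions of $\mu\in\CC\setminus\{0\}$. The relations \eqref{eq:PQ} remain valid, and $P,Q>0$ whenever $m>0$. Note also that $m$ is nondecreasing in $t$. At the endpoints, with $\ell=\lambda(1+2\alpha)/(1+\alpha)=2\mu(-1)$, we have
\begin{equation}\label{eq:ends}
\Delta(0)=m(0)-\eps=2-\eps-\frac\lambda{\phi(\alpha)},\qquad
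\Delta(4)=(2-\ell)\Big(1-\eps\ell-\frac{\kappa\ell(4-\ell)}4\Big)\ \text{ if }\ell\leq2.
\end{equation}

We first normalize the problem. Given a solution $(\bar x,\bar u)$, use the variables $(x-\bar x)/\sqrt\tau$ and $(u-\bar u)/\sqrt\sigma$. Replace $L$ by $\sqrt{\sigma\tau}L$, and replace $A$, $C$, and $B^{-1}$ by
\[
\sqrt\tau\big(A(\bar x+\sqrt\tau\,\cdot)+C\bar x+L^*\bar u\big),\quad\sqrt\tau\big(C(\bar x+\sqrt\tau\,\cdot)-C\bar x\big),\quad\sqrt\sigma\big(B^{-1}(\bar u+\sqrt\sigma\,\cdot)-L\bar x\big).
\]
The form of \eqref{eq:algo} is preserved. Thus we may assume that
\begin{equation}\label{eq:normal}
\tau=\sigma=1,\quad\|L\|^2\leq\kappa,\quad0\in A0,\quad0\in B^{-1}0,\quad C=\eps C_0,
\end{equation}
where $C_0$ is $\frac12$-cocoercive and $C_00=0$. Let $(r,s)=(p,q)-(x,v)$ be the residual of one step, and let $g=C_0p$. The two resolvent equations in \eqref{eq:algo} read
\begin{equation}\label{eq:incl}
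r-L^*q-\eps g\in Ax\quad\text{and}\quad s+L(x-r)\in B^{-1}v.
\end{equation}
When $(p,q)=\mu(r,s)$, the inequalities satisfied by $A$, $B^{-1}$, and $C$ lead to the forms
\begin{gather*}
I_A=2\re\scal{(\mu-1)r}{r-\mu L^*s-\eps g},\qquad I_B=2\re\scal{(\mu-1)s}{s+(\mu-2)Lr},\\
I_C=\eps\re\scal{g}{2\mu r-g},
\end{gather*}
which we consider for vectors $r$, $s$, $g$ in complex Hilbert spaces. Both the examples and the convergence proofs rest on the next identity.

\begin{prop}\label{prop:id}
Let $\mu\neq0$ be such that $m>0$, let $a,b,c>0$, and set
\begin{equation}\label{eq:Dabc}
\Xi=b(\bar\mu-1)(\mu-2)-a(\mu-1)\bar\mu,\qquad\Delta_{a,b,c}=m-\eps\frac{|c\mu-a(\mu-1)|^2}{ac}-\kappa\frac{|\Xi|^2}{abm}.
\end{equation}
Then
\begin{multline}\label{eq:id}
aI_A+bI_B+cI_C=-a\Delta_{a,b,c}\|r\|^2-bm\Big\|s-\frac\Xi{bm}Lr\Big\|^2\\
-\eps c\Big\|g-\Big(\mu-\frac ac(\mu-1)\Big)r\Big\|^2-\frac{|\Xi|^2}{bm}\big(\kappa\|r\|^2-\|Lr\|^2\big)
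\end{multline}
and
\begin{equation}\label{eq:penalty}
\Delta_{a,b,c}=\Delta-\eps\frac{(c-aP)^2}{ac\,\xi}-\kappa\frac{P^2(a-bQ)^2}{ab\,m\,\xi^2}.
\end{equation}
\end{prop}
\begin{proof}
The left-hand side of \eqref{eq:id} equals
\[
-am\|r\|^2-bm\|s\|^2+2\re\scal{\Xi Lr}{s}+2\eps\re\scal{(c\mu-a(\mu-1))r}{g}-\eps c\|g\|^2,
\]
and \eqref{eq:id} follows by completing the squares in $s$ and $g$. For real $x,y$ and complex $Z,W$, we have
\[
|xZ-yW|^2=(x|Z|-y|W|)^2+xy\big(|Z-W|^2-(|Z|-|W|)^2\big).
\]
Apply this first to $(Z,W)=(\mu,\mu-1)$. Apply it next to $(Z,W)=((\bar\mu-1)(\mu-2),(\mu-1)\bar\mu)$, for which $Z-W=m$, $|Z|=PQ/\xi$, and $|W|=P/\xi$. We obtain
\begin{align}
\frac{|c\mu-a(\mu-1)|^2}{ac}&=\frac{(c-aP)^2}{ac\,\xi}+1-\frac{(1-P)^2}\xi,\nonumber\\
\frac{|\Xi|^2}{abm}&=\frac{P^2(a-bQ)^2}{abm\,\xi^2}+m-\frac{P^2(Q-1)^2}{m\,\xi^2}.\label{eq:Xi}
\end{align}
By \eqref{eq:PQ}, $(1-P)/\xi=(1-m)/(1+P)$ and $(Q-1)/\xi=2m/(1+Q)$. Substitution gives \eqref{eq:penalty}.
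\end{proof}

\subsection{Examples of nonconvergence}
\begin{teo}\label{teo:lower}
Suppose that $\Delta(t)\leq0$ for some $t\in\,]0,4]$. Then $(\eps,\kappa,\alpha,\lambda)$ is not admissible. More precisely, \eqref{eq:algo} has a nonconvergent orbit on an instance satisfying \eqref{eq:normal} in which $\Hs=\Gs=\R^2$, $L=\sqrt\kappa\,\mathrm{Id}$, and the graphs of $A$, $B$, and $C$ are linear subspaces. If $\Delta(t)<0$ for some $t\in[0,4]$, such an instance can be chosen with an exponentially growing orbit.
\end{teo}
\begin{proof}
Let $w\neq1$ satisfy $|w|\geq1$, and suppose that $\Delta\leq0$ at $\mu=\mu(w)$. Under the first hypothesis there is such a $w$ with $|w|=1$. Under the second one there is, by continuity, such a $w$ with $|w|>1$.

Let $\Hs=\Gs=\CC$, $L=\sqrt\kappa$, and $r=1$. We claim that there are $s,g\in\CC$ such that
\begin{equation}\label{eq:three}
I_A\geq0,\qquad I_B=0,\qquad|g-\mu|=|\mu|.
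\end{equation}
If $m\leq0$, take $s=g=0$. If $m>0$, take
\[
(a,b,c)=(Q,1,PQ),\qquad s=\frac{\sqrt\kappa\,\Xi}m,\qquad g=\mu-\frac{\mu-1}P.
\]
Then $|g-\mu|=|\mu|$, and hence $I_C=0$. With $Z=(\bar\mu-1)(\mu-2)$ we have $|Z-\Xi|=|Z|$, so that $I_B=\kappa(|Z|^2-|Z-\Xi|^2)/m=0$. Proposition~\ref{prop:id} now yields $I_A=-\Delta\geq0$, which proves the claim.

Any pair $(x,x^*)\in\CC^2$ with $\re(\bar xx^*)\geq0$ lies on a complex line that is the graph of a maximally monotone operator. Indeed, take the multiplication by $x^*/x$ if $x\neq0$, and the normal cone to $\{0\}$ otherwise. By \eqref{eq:three}, we can choose in this way $A$ and $B^{-1}$ such that
\[
1-\mu\sqrt\kappa\,s-\eps g\in A(\mu-1)\quad\text{and}\quad s+(\mu-2)\sqrt\kappa\in B^{-1}\big((\mu-1)s\big).
\]
Let $C_0$ be the multiplication by $g/\mu$. It is $\frac12$-cocoercive because $|g/\mu-1|=1$. By \eqref{eq:incl} and homogeneity, the residual at every point $(p,q)$ of the complex line spanned by $(1,s)$ is $(p,q)/\mu$. The second identity in \eqref{eq:mu} then shows that $(z_n,u_n)=w^n(1,s)$, $n\geq-1$, is an orbit of \eqref{eq:algo}.
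\end{proof}

\begin{rem}\label{rem:nec}
By Theorem~\ref{teo:lower} and \eqref{eq:ends}, every admissible tuple satisfies
\begin{equation}\label{eq:nec}
\lambda\leq(2-\eps)\phi(\alpha)\quad\text{and}\quad\eps\ell+\frac{\kappa\ell(4-\ell)}4<1.
\end{equation}
Interior values of $t$ give further restrictions. For example, if $(\eps,\kappa,\alpha,\lambda)=(0.08,0.8,0,1.9)$, both inequalities in \eqref{eq:nec} are strict, but $\Delta(3)<-0.01$.
\end{rem}

\subsection{Convergence from multipliers}
In the rest of this section, $a$, $b$, and $c$ are functions of $\omega$, and $\Delta_{a,b,c}$ is evaluated at $\mu=\mu(e^{i\omega})$.

\begin{prop}\label{prop:conv}
Suppose that $m(0)>0$ and that there exist $a,b,c\in\M$, positive at $0$, such that $\inf_{\omega\in]0,\pi]}\Delta_{a,b,c}>0$. Then $(\eps,\kappa,\alpha,\lambda)$ is admissible.
\end{prop}
\begin{proof}
We assume \eqref{eq:normal}, and we denote by $M$ constants that depend only on the tuple and on $a,b,c$. The functions $a,b,c,m$ are bounded and bounded away from $0$. By \eqref{eq:Dabc}, $\kappa|\Xi|^2\leq abm^2$, and thus $\|\Xi Lr/(bm)\|\leq M\|r\|$. Hence \eqref{eq:id} provides $\delta>0$ such that, for every $\omega\in[-\pi,\pi]\setminus\{0\}$,
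\begin{equation}\label{eq:neg}
aI_A+bI_B+cI_C\leq-\delta(\|r\|^2+\|s\|^2).
\end{equation}

For $\theta\in[0,1]$, call \emph{$\theta$-orbit} a sequence generated by \eqref{eq:algo} with both resolvents multiplied by $\theta$. Write $\bm z_n=(z_n,u_n)$, $\bm y_n=(p_n,q_n)$, $\bm x_n=(x_n,v_n)$, $\bm r_n=(r_n,s_n)$, and $\bm Z_n=(\bm z_n,\bm z_{n-1})$, where
\begin{equation}\label{eq:seqs}
\begin{gathered}
\bm y_n=\bm z_n+\alpha(\bm z_n-\bm z_{n-1}),\qquad\lambda\bm r_n=\bm y_n-\bm z_{n+1},\qquad\bm x_n=\bm y_n-\bm r_n,\\
g_n=C_0p_n,\qquad x_n^*=r_n-L^*q_n-\eps g_n,\qquad v_n^*=s_n+L(x_n-r_n).
\end{gathered}
\end{equation}
For $n\in\N$ we have $x_n=\theta J_A(x_n+x_n^*)$ and $v_n=\theta J_{B^{-1}}(v_n+v_n^*)$. Since resolvents are firmly nonexpansive and $C_0$ is $\frac12$-cocoercive, each of the families
\begin{equation}\label{eq:fam}
\big(x_n,x_n^*-(1-\theta)x_n\big)_{n\in\N},\qquad\big(v_n,v_n^*-(1-\theta)v_n\big)_{n\in\N},\qquad(g_n,2p_n-g_n)_{n\in\N}
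\end{equation}
forms, together with $(0,0)$, a monotone set.

\emph{Step 1: every square summable $\theta$-orbit satisfies}
\begin{equation}\label{eq:apriori}
\sum_{n\in\N}\|\bm r_n\|^2+(1-\theta)\sum_{n\in\N}\|\bm Z_n\|^2\leq M\|\bm Z_0\|^2.
\end{equation}
Set $\bm z_n=0$ for $n\leq-2$, extend the other sequences to $\Z$ by \eqref{eq:seqs}, and let $R^2=\sum_{n\in\Z}\|\bm r_n\|^2$. The vectors in \eqref{eq:seqs} vanish for $n\leq-3$ and have norm at most $M\|\bm Z_0\|$ for $n\in\{-2,-1\}$. Moreover,
\begin{equation}\label{eq:diff}
\bm z_{n+1}-\bm z_n=\alpha(\bm z_n-\bm z_{n-1})-\lambda\bm r_n,
\end{equation}
so the $\ell^2$ norm of $(\bm z_{n+1}-\bm z_n)_{n\in\Z}$ is at most $\lambda R/(1-\alpha)$. By the Cauchy--Schwarz inequality, the vectors in \eqref{eq:seqs} have norm at most $MR\sqrt{n+3}$ for $n\geq-2$.

Lemma~\ref{lem:iqc} applies to the extended families \eqref{eq:fam} once their entries of index $-2$ and $-1$ are replaced by $0$. Since the Fourier coefficients of $a,b,c$ are $O(j^{-2})$, this replacement changes each double sum in \eqref{eq:iqc} by at most $M\|\bm Z_0\|R$. On the other hand, $\widehat{\bm y}=\mu\widehat{\bm r}$ almost everywhere, by \eqref{eq:seqs} and \eqref{eq:mu}. Add the three inequalities obtained with the multipliers $2a$, $2b$, and $\eps c$, and apply \eqref{eq:neg} to $(\widehat r,\widehat s,\widehat g)$. This gives
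\[
\delta R^2+2(1-\theta)\min\{a(0),b(0)\}\sum_{n\in\Z}\|\bm x_n\|^2\leq M\|\bm Z_0\|R.
\]
Thus $R\leq M\|\bm Z_0\|$, and \eqref{eq:apriori} follows because $\bm z_{n+1}=\bm x_n+(1-\lambda)\bm r_n$.

\emph{Step 2: for $\theta<1$, all $\theta$-orbits are square summable.} For $\theta=0$ the recurrence is linear, with characteristic polynomial $w^2-(1-\lambda)((1+\alpha)w-\alpha)$. Its values at $1$ and $-1$ are $\lambda>0$ and $(1+\alpha)m(4)>0$. Its constant term has modulus less than $1$, since $\lambda<2$. Its roots therefore lie in the open unit disc, which proves the claim for $\theta=0$.

Fix $\theta_1<1$ and let $M_1=M/(1-\theta_1)$, with $M$ as in \eqref{eq:apriori}. Fix an integer $N\geq4M_1^2$. For $\theta\in[0,\theta_1]$, let $\Gamma(\theta)$ be the supremum of $\|\bm Z_N\|/\|\bm Z_0\|$ over the $\theta$-orbits with $\bm Z_0\neq0$. The maps $T_\theta\colon\bm Z_n\mapsto\bm Z_{n+1}$ fix $0$, are uniformly Lipschitz, and satisfy $\|T_\theta\bm Z-T_{\theta'}\bm Z\|\leq M|\theta-\theta'|\,\|\bm Z\|$. Hence $\Gamma$ is continuous.

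Suppose that all $\theta$-orbits are square summable. Applying \eqref{eq:apriori} to an orbit and to its tails, we get
\[
N\|\bm Z_N\|^2\leq M_1\sum_{n<N}\|\bm Z_n\|^2\leq M_1^2\|\bm Z_0\|^2,
\]
so that $\Gamma(\theta)\leq1/2$. This applies to $\theta=0$. It also applies whenever $\Gamma(\theta)<1$, because the orbits then decay geometrically. Thus $\Gamma$ takes no value in $]1/2,1[$, and by continuity $\Gamma\leq1/2$ on $[0,\theta_1]$. The claim follows.

\emph{Step 3: convergence for $\theta=1$.} Let $\theta\uparrow1$ in the partial sums of \eqref{eq:apriori}, with $\bm Z_0$ fixed. We obtain $\sum_n\|\bm r_n\|^2<+\infty$ for the orbit of \eqref{eq:algo}. By \eqref{eq:diff}, $\sum_n\|\bm z_{n+1}-\bm z_n\|^2<+\infty$, and $\bm z_n-\bm x_n\to0$. Cocoercivity gives $\scal{x_n}{g_n}\geq\|g_n\|^2/2-\scal{r_n}{g_n}\geq-\|r_n\|^2/2$. Hence $\scal{x_n}{x_n^*}\geq0$ and $\scal{v_n}{v_n^*}\geq0$ imply
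\begin{equation}\label{eq:sand}
-\scal{v_n}{s_n-Lr_n}\leq\scal{Lx_n}{v_n}\leq\scal{x_n}{r_n-L^*s_n}+\frac\eps2\|r_n\|^2.
\end{equation}
Let $\bm S(x,u)=(x-L^*u,u-Lx)$, which need not be positive, and let $h_n=\scal{\bm z_n}{\bm S\bm z_n}$. By \eqref{eq:sand}, $\scal{\bm y_n}{\bm S\bm r_n}\geq-M\|\bm r_n\|^2$. Expanding $\bm z_{n+1}=\bm y_n-\lambda\bm r_n$, we deduce
\[
h_{n+1}-h_n\leq\alpha(h_n-h_{n-1})+M\big(\|\bm r_n\|^2+\|\bm z_n-\bm z_{n-1}\|^2\big).
\]
The positive parts of $h_{n+1}-h_n$ are thus summable. Furthermore, \eqref{eq:sand} shows that $h_n=\|\bm z_n\|^2+o(1+\|\bm z_n\|)$. Hence $(h_n)_{n\in\N}$ is bounded below and converges. It follows that $(\bm z_n)_{n\in\N}$ is bounded and that $\|\bm z_n\|$ converges. The solution placed at the origin was arbitrary, so the distance from $\bm z_n$ to each solution converges.

Finally, \eqref{eq:incl} gives
\[
\bm S\bm r_n+(Cx_n-Cp_n,0)\in(Ax_n+Cx_n+L^*v_n)\times(B^{-1}v_n-Lx_n),
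\]
and the left-hand side tends to $0$. The operator on the right is maximally monotone \cite[Corollary~25.5]{BC}, so its graph is sequentially weak-strong closed \cite[Proposition~20.38]{BC}. Every weak cluster point of $(\bm z_n)_{n\in\N}$ is therefore a solution, and Opial's lemma \cite[Lemma~2.47]{BC} completes the proof.
\end{proof}

\subsection{The exact region for \texorpdfstring{$\lambda\geq1$}{relaxation at least 1}}
By \eqref{eq:penalty}, Proposition~\ref{prop:conv} loses nothing with respect to Theorem~\ref{teo:lower} if $b=a/Q$ and $c=aP$. We now realize these ratios within $\M$.

\begin{prop}\label{prop:mult}
Suppose that $\lambda\geq1$ and $m(0)>0$. Then there exists a smooth positive function $h$ on $[0,4]$ such that $a=\sqrt t\,h$, $b=a/Q$, and $c=aP$ belong to $\M$.
\end{prop}
\begin{proof}
Since $1\leq\lambda<2\phi(\alpha)$, we have $\alpha<1/3$ and $K:=2/\lambda\in\,]1,2]$. Set $\nu=t/(1+\eta t)$. From \eqref{eq:mxi} and \eqref{eq:PQ},
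\begin{equation}\label{eq:FG}
Q^2=1+t(F_K+G_K\nu)\quad\text{and}\quad P^2=1+t(F_{K/2}+G_{K/2}\nu),
\end{equation}
where
\[
F_k=k\big((k-1)(1-\alpha)^2-\eta\big),\qquad G_k=k(k-1)\alpha-\eta F_k=k\eta^2+k(k-1)\alpha^2(1+\alpha-\alpha^2).
\]
Since $0\leq\alpha^2(1+\alpha-\alpha^2)\leq\eta^2$, we have
\begin{equation}\label{eq:bounds}
F_K=\tfrac12K^2(1-\alpha)^2m(0)>0,\qquad\eta^2\leq G_K\leq K^2\eta^2,\qquad0\leq G_{K/2}\leq\tfrac12K\eta^2.
\end{equation}
Moreover,
\begin{equation}\label{eq:P4}
P(4)=\frac2\ell-1=\frac{(K-1)(1+\alpha)-\alpha}{1+2\alpha}.
\end{equation}

We shall take $h=(1-\delta\nu)^{-1/2}$ for some $\delta\in[0,1/12]$. As $\sqrt t=2\sin(\omega/2)$ and $P,Q>0$, the functions $a,b,c$ are smooth on $[0,\pi]$. Both $a$ and $b$ have the form $\sqrt{t/((1-\delta\nu)E)}$ with $E=1+t(F+G\nu)$, where $(F,G)=(0,0)$ for $a$ and $(F,G)=(F_K,G_K)$ for $b$. In both cases $E$ is nondecreasing. We can write this function as $(1/t+\chi)^{-1/2}$, where
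\[
\chi=F-\delta+(G+\delta(\eta-F))\nu-\delta G\nu^2.
\]
Using $d\nu/dt=\nu^2/t^2$ and $dt/d\omega=2\sqrt t\cos(\omega/2)$, we find that its derivative with respect to $\omega$ is
\begin{equation}\label{eq:der}
\frac{\cos(\omega/2)}{(1-\delta\nu)^{3/2}}\cdot\frac{1-\varsigma}{E^{3/2}},\quad\text{where}\quad\varsigma=(G+\delta(\eta-F))\nu^2-2\delta G\nu^3.
\end{equation}

\emph{Case 1: $(K-1)(1+\alpha)\geq2\alpha$.} Take $\delta=0$. Then $a\in\M$ by Lemma~\ref{lem:cone}(2). To treat $b$, set $\gamma=\sqrt{G_K}-\eta\geq0$. Since $G_K\leq G_2=\alpha^2(4+6\alpha)$,
\[
\gamma\leq\alpha\big(\sqrt{4+6\alpha}-1-\alpha\big)\leq\tfrac13\big(\sqrt6-\tfrac43\big)<1/\sqrt7,
\]
where we used that both factors increase with $\alpha\in[0,1/3]$. By \eqref{eq:der},
\[
b'(\omega)=\cos(\omega/2)\,(1-\gamma^2t^2)\cdot\frac{1+(2\eta+\gamma)t}{(1+\eta t)^2(1+\gamma t)}\cdot\frac1{Q^3}.
\]
The last two factors are positive and nonincreasing, so $b\in\M$ by Lemma~\ref{lem:cone}(3).

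By Lemma~\ref{lem:cone}(1), it remains to show that $\Psi:=c^2=tP^2\in\M$. If $\alpha=0$, then $\Psi=(K-1)^2t+\frac14K(2-K)t(4-t)\in\M$. If $\alpha>0$, \eqref{eq:FG} gives
\[
\Psi=(1-\rho)t-\frac{K(2-K)}{4(1+\alpha)}t^2+\rho\nu,\quad\text{where}\quad\rho=\frac{G_{K/2}}{\eta^2}\in[0,1].
\]
We have $t^2=6-8\cos\omega+2\cos2\omega$. The expansion of the Poisson kernel $1/(1+\eta t)$ shows that the Fourier coefficients of $\nu$ are
\[
\nu_j=-\frac1{\eta(1+2\alpha)}\Big(\frac\alpha{1+\alpha}\Big)^j,\qquad j\geq1.
\]
Hence $\Psi_j\leq0$ for $j\geq2$. The function $\Psi$ equals $0$ at $\omega=0$ and $4P(4)^2$ at $\omega=\pi$, so that $\Psi_1+\Psi_3+\Psi_5+\cdots=-P(4)^2$. Therefore, by \eqref{eq:P4},
\[
-\Psi_1=P(4)^2-\frac{\rho\,\alpha^2}{(1+\alpha)^2(1+2\alpha)^2}\geq0.
\]

\emph{Case 2: $(K-1)(1+\alpha)<2\alpha$.} Then $\alpha>0$, and $F_K>0$ yields $(1+\alpha)^2<2(1-\alpha)^2$. It follows that
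\[
\alpha<0.18,\qquad\eta<0.22,\qquad K<4/3,\qquad F_K\leq(1+3\alpha)\big(2\alpha(1-\alpha)-\eta\big)=\alpha(1-9\alpha^2)\leq\eta.
\]
The quadratic polynomial $(1+\eta t)P^2$ equals $1$ at $t=0$, and its leading coefficient is $K(K-2)\alpha/4<0$. Hence
\[
(1+\eta t)P^2=(1-k_1t)(1+k_2t)\quad\text{with }k_1,k_2>0.
\]
By \eqref{eq:P4}, its value at $t=4$ lies in $]0,\alpha^2[$, so that $\eta<(1-\alpha^2)/4<k_1<1/4$. Evaluating it at $t=-1/\eta$ gives $(\eta+k_1)(\eta-k_2)=G_{K/2}$. Thus, by \eqref{eq:bounds},
\[
\delta:=\eta-k_2\in[0,\eta/3]\subset[0,1/12].
\]
With this $\delta$ we have $1-\delta\nu=(1+k_2t)/(1+\eta t)$, and hence
\[
c^2=t(1-k_1t)=(1-4k_1)t+k_1t(4-t)\in\M.
\]
So $c\in\M$ by Lemma~\ref{lem:cone}(1).

For $a$ and $b$, we check that \eqref{eq:der} is nonnegative and nonincreasing. The square of its first factor is $(1-t/4)(1-\delta\nu)^{-3}$, whose logarithmic derivative in $t$ is at most $-1/(4-t)+3\delta/(1-\delta t)\leq0$. Since $F\leq\eta$ and $\nu\leq4$, we have $d\varsigma/d\nu\geq2G\nu(1-3\delta\nu)\geq0$. Finally, $\eta\nu<1/2$ gives $\varsigma\leq(K^2+1/3)\eta^2\nu^2<1$. Lemma~\ref{lem:cone}(2) now shows that $a,b\in\M$.
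\end{proof}

\begin{teo}\label{teo:main}
Let $\lambda\geq1$. If $\Delta>0$ on $[0,4]$, then $(\eps,\kappa,\alpha,\lambda)$ is admissible. If $\lambda\neq(2-\eps)\phi(\alpha)$, this condition is also necessary.
\end{teo}
\begin{proof}
Suppose that the tuple is admissible. By Theorem~\ref{teo:lower}, $\Delta>0$ on $]0,4]$, and so $\Delta(0)\geq0$. By \eqref{eq:ends}, $\Delta(0)=0$ only if $\lambda=(2-\eps)\phi(\alpha)$. This proves necessity.

Suppose now that $\Delta>0$ on $[0,4]$. Then $m(0)>\eps\geq0$, and Proposition~\ref{prop:mult} provides $a,b,c\in\M$. These functions vanish at $0$, so we perturb them. For $\zeta>0$, set
\[
\tilde a=a+\zeta(1+F_Kt/2),\qquad\tilde b=b+\zeta,\qquad\tilde c=c+\zeta(1+F_Kt/2).
\]
These functions belong to $\M$ and are positive at $0$. By \eqref{eq:FG},
\[
\tilde c-\tilde aP=\zeta(1+F_Kt/2)(1-P)=O(\zeta t),\qquad\tilde a-\tilde bQ=\zeta(1+F_Kt/2-Q)=O(\zeta t^2).
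\]
Independently of $\zeta$, the functions $\tilde a,\tilde b,\tilde c$ are bounded below by a positive multiple of $\sqrt t$, and $\xi$ by a positive multiple of $t$. Thus \eqref{eq:penalty} gives $\Delta_{\tilde a,\tilde b,\tilde c}\geq\min\Delta-O(\zeta^2)$ uniformly on $]0,\pi]$. For small $\zeta$, Proposition~\ref{prop:conv} applies.
\end{proof}

\subsection{Large inertial parameters}
By \eqref{eq:nec}, an inertial parameter $\alpha>1/3$ requires $\lambda<1$. For step-sizes in the classical range, the threshold is then independent of $\kappa$.

\begin{teo}\label{teo:large}
Let $\alpha\geq1/3$ and $\eps+\kappa\leq1$. Then $(\eps,\kappa,\alpha,\lambda)$ is admissible if $\lambda<(2-\eps)\phi(\alpha)$, and it is not admissible if $\lambda>(2-\eps)\phi(\alpha)$.
\end{teo}
\begin{proof}
The second assertion follows from \eqref{eq:nec}. For the first one, write $m_0=m(0)>\eps$ and $d_0=(1-\alpha)^2$, and set
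\[
\vartheta=\frac{d_0(1+\eta t)}d\in\,]0,1],\qquad f=m_0\vartheta\xi=\frac{m_0d_0}{\lambda^2}\,t,\qquad\Lambda=\vartheta\Big(2-\frac{\vartheta m_0}m\Big)>0.
\]
Take $a=c=1+f$ and $b=1$, which belong to $\M$. By \eqref{eq:Xi} and \eqref{eq:PQ},
\[
\frac{|\Xi|^2}{abm}=m+\frac{P^2f(f-2m\xi)}{m\xi^2(1+f)}=m-\frac{m_0P^2\Lambda}{1+f}.
\]
Since $\kappa\leq1-\eps$, \eqref{eq:Dabc} yields
\begin{equation}\label{eq:large}
\Delta_{a,b,c}\geq(1-\eps)\frac{m_0P^2\Lambda}{1+f}-\eps(1-m).
\end{equation}
The right-hand side is continuous on $[0,4]$. By Proposition~\ref{prop:conv}, it suffices to show that it is positive. This is clear where $m\geq1$, because $m>\eps$. Fix $t$ such that $m<1$. We claim that
\begin{equation}\label{eq:two}
\Lambda\geq1\quad\text{and}\quad m-m_0\geq(1-m)\xi.
\end{equation}
The second inequality is equivalent to $(1-m_0)P^2\geq(1-m)(1+m_0\xi)$. Since $f\leq m_0\xi$, \eqref{eq:two} shows that the right-hand side of \eqref{eq:large} is nonnegative when $\eps$ is replaced by $m_0$. It is strictly decreasing in $\eps$, so the claim implies the theorem.

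To prove the first inequality in \eqref{eq:two}, note that $\eta(d_0+\eta)=\alpha(1+\alpha^2+2\alpha^3)\geq\alpha$. Hence
\[
\vartheta\geq\frac{d_0(d+\eta)}{d(d_0+\eta)}=\frac{2-m}{2-m_0},\quad\text{and so}\quad0\leq\frac1\vartheta-1\leq m-m_0\leq1.
\]
Therefore $\Lambda-1=\vartheta^2\big((m-m_0)/m-(1/\vartheta-1)^2\big)\geq0$.

For the second inequality, \eqref{eq:mxi} gives
\[
m-m_0=(2-m)^3\xi\,\Upsilon(t),\quad\text{where}\quad\Upsilon(t)=\frac{\alpha\eta(1+\eta t)d}{d_0(d+\eta)^3}.
\]
Since $(1-m)/(2-m)^3\leq4/27$, it is enough to show that $\Upsilon\geq4/27$. The function $\Upsilon$ is a product of three positive affine functions of $1/(d+\eta)$. It is thus log-concave in this variable, and its minimum is one of the values
\[
\Upsilon(0)=\frac{\alpha^2(1+\alpha)}{(1-\alpha+2\alpha^2)^3},\qquad\Upsilon(4)=\frac{\alpha^2}{(1-\alpha)^2(1+2\alpha)}.
\]
The cube root of $\Upsilon(0)$ is a concave function of $\alpha$ divided by a convex one. So, on $[1/3,1]$, $\Upsilon(0)$ is at least the smaller of its endpoint values $27/128$ and $1/4$. Finally, $\Upsilon(4)$ increases with $\alpha$ and equals $3/20$ at $\alpha=1/3$. All three numbers exceed $4/27$.
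\end{proof}

\begin{rem}
Suppose that $\eps,\kappa>0$ and $\eps+\kappa<1$, and let $\lambda=\psi\phi(\alpha)$ be the bound in \eqref{eq:known}. Then $m\geq m(0)=\eps/(1-\kappa)$. Since $2(1-m)P/(1+P)\leq1-m$ by \eqref{eq:PQ}, we get $\Delta\geq4\kappa mP^2/(1+Q)^2>0$, and positivity persists for slightly larger $\lambda$. By Theorems~\ref{teo:main} and~\ref{teo:large}, the bound $\psi\phi(\alpha)$ can therefore be strictly increased whenever it is at least $1$ or $\alpha\geq1/3$. If $\eps\kappa=0$, it cannot be increased, by \eqref{eq:nec}.
\end{rem}

\section{Particular cases}\label{sec:cases}
We now solve the inequality $\Delta>0$ for the three methods in the introduction. If $\lambda\geq1$ and $m(0)>0$, then $Q$ is nondecreasing in $t$ by \eqref{eq:FG}. Moreover, $P$ is nonincreasing, because
\[
1-P^2=\frac{t\big((\lambda-1)d+\lambda\eta\big)}{\lambda^2(1+\eta t)}.
\]
Recall also that, by definition, an admissible tuple remains admissible when $\kappa$ decreases.

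\begin{cor}[Relaxed Condat--V\~u]\label{cor:relax}
Let $0<\eps<1$ and $\lambda\geq1$. Then $(\eps,1-\eps,0,\lambda)$ is admissible if and only if $\lambda<2/(1+\sqrt\eps)$.
\end{cor}
\begin{proof}
For $\kappa=1-\eps$ and $\ell<2$, \eqref{eq:ends} gives
\begin{equation}\label{eq:edge4}
\Delta(4)>0\ \Leftrightarrow\ \eps\ell^2<(2-\ell)^2\ \Leftrightarrow\ \ell<\frac2{1+\sqrt\eps}.
\end{equation}
Here $\ell=\lambda$, so necessity follows from \eqref{eq:nec}. Conversely, $m=2-\lambda>0$ is constant, and $\Delta$ has the sign of
\[
\frac{2(1-\eps)mP(1+P)}{(1+Q)^2}-\eps(1-m),
\]
which is nonincreasing in $t$. Thus $\Delta(4)>0$ implies $\Delta>0$ on $[0,4]$, and Theorem~\ref{teo:main} applies.
\end{proof}

\begin{cor}[Inertial Condat--V\~u]\label{cor:inertia}
Let $0<\eps<1$ and $0<\alpha<1$, and set
\[
\eps_1=\frac{1-3\alpha}{(1-\alpha)^2},\qquad\eps_2=\frac1{(1+2\alpha)^2}.
\]
\begin{enumerate}
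\item The tuple $(\eps,1-\eps,\alpha,1)$ is admissible if $\eps<\min\{\eps_1,\eps_2\}$, and it is not admissible if $\eps>\eps_1$ or $\eps\geq\eps_2$.
\item Let $\eps\leq4/9$ and $0\leq\kappa\leq1-\eps$. Then $(\eps,\kappa,\alpha,1)$ is admissible if $\eps<\eps_1$, and it is not admissible if $\eps>\eps_1$.
\end{enumerate}
\end{cor}
\begin{proof}
(1) We have $\Delta(0)=\eps_1-\eps$. By \eqref{eq:edge4}, $\Delta(4)>0$ if and only if $\eps<\eps_2$. In view of Theorems~\ref{teo:lower} and~\ref{teo:main}, it remains to show that $\Delta>0$ on $]0,4[$ when $\eps<\min\{\eps_1,\eps_2\}$.

Since $\lambda=1$, we have $0<m=1-\eta/d<1$ and $P=(1+\eta t)^{-1/2}\geq\sqrt{\eps_2}>\eps$. By \eqref{eq:PQ},
\[
\xi\Delta=\frac{2P}{1+Q}\big((P-\eps)Q-(P+\eps-2\eps P)\big).
\]
Both terms of the last difference are positive, and the difference of their squares is
\[
(P-\eps)^2(Q^2-1)-4\eps(1-\eps)P(1-P).
\]
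Dividing by $1-P^2=(1-m)\xi$, we see that, for $t>0$, $\Delta>0$ if and only if
\[
H:=\frac m{1-m}\cdot\frac{(1+P)(P-\eps)^2}P>2\eps(1-\eps).
\]
This equivalence also holds at $t=0$, where both inequalities mean $m>\eps$. In the variable $y=1/P\in[1,1+2\alpha]$,
\[
\eta(1+\alpha)H=(1+y)(1-\eps y)^2\Big(1-\frac{\alpha(2+3\alpha)}{y^2}\Big).
\]
This is a product of four positive concave functions. Hence $H$ is log-concave in $y$ and attains its minimum at an endpoint.

(2) We have $\eps_1\leq\eps_2$ for $\alpha\geq1/4$, and $\eps_2>4/9$ for $\alpha<1/4$. Thus $\eps<\eps_1$ implies $\eps<\eps_2$, and the result follows from (1) and \eqref{eq:nec}.
\end{proof}

\begin{cor}[Chambolle--Pock]\label{cor:CP}
Let $\lambda\geq1$ with $\lambda\neq2\phi(\alpha)$. Then $(0,\kappa,\alpha,\lambda)$ is admissible if and only if
\[
\lambda<2\phi(\alpha)\quad\text{and}\quad\kappa\ell(4-\ell)<4,\quad\text{where}\quad\ell=\frac{\lambda(1+2\alpha)}{1+\alpha}.
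\]
\end{cor}
\begin{proof}
Necessity follows from \eqref{eq:nec}. Conversely, $m>0$, and $\Delta/m=1-\kappa+4\kappa P^2/(1+Q)^2$ is nonincreasing in $t$ and positive at $t=4$. Hence Theorem~\ref{teo:main} applies.
\end{proof}

\begin{rem}
\begin{enumerate}
\item The inequality $\eps<\eps_1$ is the condition for inertial Forward-Backward in \cite{LP}. By Corollary~\ref{cor:inertia}(2), if $\lambda=1$ and $\tau\leq8\beta/9$, no dual step-size in the classical range reduces the threshold for $\alpha$.
\item Take $\eps=0.17$ and $\kappa=0.99(1-\eps)$. These are the Condat--V\~u step-sizes given by \cite[Initialization~4.5]{MRV} for the tuning constants $(0.17,0.99)$. For $\lambda=1$, \eqref{eq:known} allows inertia up to about $0.041$, whereas the true threshold is about $0.306$. For $\alpha=0$, it allows relaxation up to about $1.047$, whereas every $\lambda\in[1,1.41]$ is admissible.
\item Let $0<\eps<1$ and $\kappa=1-\eps$. The threshold for $\lambda/\phi(\alpha)$ is $2/(1+\sqrt\eps)$ for $\alpha=0$, and it is the strictly larger number $2-\eps$ for $\alpha\geq1/3$. Hence no condition of the form $\lambda<\psi(\eps,\kappa)\phi(\alpha)$ describes the convergence region.
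\item For $(\alpha,\lambda)=(0,1)$, Corollary~\ref{cor:CP} reduces to the known constant $4/3$ of \cite{HMXY,YL}.
\end{enumerate}
\end{rem}

\section{Conclusions}\label{sec:con}
For constant parameters and $\lambda\geq1$, the convergence region of the relaxed and inertial Condat--V\~u algorithm is determined by planar linear problems, except possibly on the hypersurface $\lambda=(2-\eps)\phi(\alpha)$. The same holds for $\alpha\geq1/3$ when $\eps+\kappa\leq1$. In particular, inertia and over-relaxation remain available at the classical step-size limit, where the NFB condition \eqref{eq:known} excludes them.

We have not decided admissibility on that hypersurface when $\Delta>0$ on $]0,4]$. Nor have we proved that $\Delta>0$ is sufficient for all $\lambda<1$. Apart from the hypersurface, and for $\eps+\kappa<1$, the only case left open is $0<\alpha<1/3$ with $\psi\phi(\alpha)\leq\lambda<1$. Finally, our examples use nonsymmetric operators in general, so the region may be larger when $A$ and $B$ are subdifferentials and $C$ is a gradient.

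\end{document}
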